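# Measuring sparsity in Gaussian linear regression: the truncated ℓ²-norm and the best-subset R²

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse regression is useful when a small set of variables carries most of the signal. We ask how many observations are needed to find out whether this is so. The setting is the linear model with $n$ observations, $p$ independent standard Gaussian predictors, Gaussian noise of unknown variance, and no sparsity assumption. For $k=o(p)$, we show that the fraction of variance explained by the best $k$ predictors can be estimated uniformly consistently if and only if
$$n\gg k\,\frac{\log(e+p/k^2)}{\log(e+k^2/p)}.$$
When $k\gg\sqrt p$, this allows fewer observations than there are variables in the model being assessed. For $\sqrt p\ll k\ll p$ and $n\asymp k/\log(k^2/p)$, we find the exact limit of the minimax absolute error for estimating the squared ℓ²-norm of the standardized coefficients, truncated at level $1/k$. The result extends to a general class of additive functionals. The limit is given by best approximation with entire functions of exponential type, and the type is determined by a planar obstacle problem.

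## 1 INTRODUCTION

The truncated ℓ²-norm,
$$\|\mathbf b\|_{t,s^2}=\Big\{\sum_j (b_j^2\wedge s^2)\Big\}^{1/2},$$
measures sparsity at resolution $s$. Its square is the risk of ideal variable selection at that noise level (Donoho and Johnstone, 1994). Working in the Gaussian location model, Dicker (2014a) argued that this norm determines whether sparse methods succeed. He suggested estimating it, or a proxy for it, as a summary of the sparsity of a dataset, and he raised the question of extensions to regression.

Such a summary is most valuable when the sample is still too small for fitting. An investigator with a pilot study would like to know how much a model with $k$ variables could explain before paying to identify them. The total explained variance can be estimated once $n\gg\sqrt p$ (Dicker, 2014b; Verzelen and Gassiat, 2018; Kong and Valiant, 2018), but it is rotation invariant and says nothing about sparsity. The optimal sparsity tests of Carpentier and Verzelen (2021) require $n\gtrsim k\log p$, which is already enough to fit a $k$-sparse model.

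This paper treats the problem for independent Gaussian predictors and Gaussian noise. There are three contributions: (i) for $\sqrt p\ll k\ll p$, we find the exact limiting minimax risk for estimating the truncated ℓ²-norm at level $1/k$, and its proxies; (ii) for every $k=o(p)$, we find a necessary and sufficient sample size for estimating the variance explained by the best $k$ predictors; and (iii) we give a method for comparing two product priors in regression that loses no constant factor in the sample size.

One consequence is that, for $p^{1/2+c}\le k=o(p)$, the value of the best $k$-variable model can be learned to any fixed accuracy from $O(k/\log k)$ observations. At that sample size there may be no way to predict better than a constant.

### 1.1 Overview of the paper

Section 2 introduces the model and the two analytic quantities that appear in the answer.

Sections 3–4 contain the main theorems and compare them with earlier work. The logarithmic gain resembles the one known for entropy and support size (Valiant and Valiant, 2011; Wu and Yang, 2016). Here we also identify the limiting risk throughout the transition.

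Section 5 describes the lower bounds, and Section 6 concludes. All proofs are in the Supplementary Material, which follows the references.

## 2 PRELIMINARIES

### 2.1 Notation and Definitions

We observe $X$ and
$$\mathbf y=X\boldsymbol\beta+\sigma\boldsymbol\varepsilon. \tag{1}$$
The $n\times p$ matrix $X$, with columns $\mathbf x_j$, and the vector $\boldsymbol\varepsilon$ have independent $N(0,1)$ entries. The parameters $\boldsymbol\beta\in\mathbb R^p$ and $\sigma\ge0$ are unknown and not both zero.

The standardized coefficients are $\mathbf b=\boldsymbol\beta/\mathrm{Var}(y_1)^{1/2}$, so $\|\mathbf b\|^2$ is the population $R^2$. Let $R_k^2(\mathbf b)$ be the sum of the $k$ largest $b_j^2$. This is the largest population $R^2$ attainable with $k$ predictors.

Let $\mathcal F$ be the set of even continuous functions $f:\mathbb R\to\mathbb R$ with a finite limit $f(\infty)$. For $f\in\mathcal F$, put
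$$F_f(\mathbf b)=\sum_{j=1}^p b_j^2\,f(\sqrt k\,b_j). \tag{2}$$
The choice $f(u)=1\wedge u^{-2}$ gives $\|\mathbf b\|^2_{t,1/k}$. For a functional $F$ and $0<\rho\le1$, the minimax risk is
$$r(F;\rho)=\inf_{\hat F}\ \sup_{(\boldsymbol\beta,\sigma):\ \|\mathbf b\|^2\le\rho}E|\hat F-F(\mathbf b)|.$$
It is nonincreasing in $n$. Taking $\rho=1$ leaves the parameters unrestricted.

Limits are taken as $p\to\infty$, with $n$ and $k$ depending on $p$. Constants $C,c$ may depend on fixed quantities such as $f$, but not on $p$, the parameter, the prior or the statistic. The norm $\|\cdot\|_\infty$ is taken over $\mathbb R$, and $Z,Z'$ are independent standard normal variables.

### 2.2 Basic Results

The best-subset $R^2$ is determined by truncated norms. Indeed,
$$R_k^2(\mathbf b)=\min_{0\le\lambda\le1}\{\lambda+D_\lambda(\mathbf b)\},\qquad D_\lambda(\mathbf b)=\sum_j(b_j^2-\lambda/k)_+=\|\mathbf b\|^2-\|\mathbf b\|_{t,\lambda/k}^2. \tag{3}$$
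The minimum is attained when $\lambda/k$ is the $k$th largest $b_j^2$. For $\lambda>0$, we have $D_\lambda=F_f$ with $f(u)=(1-\lambda/u^2)_+$.

Let $\mathcal B_T$ be the set of entire functions of exponential type at most $T$ that are real and bounded on $\mathbb R$. Its members satisfy $|g(u)|\le\|g\|_\infty e^{T|\mathrm{Im}\,u|}$ and $\|g'\|_\infty\le T\|g\|_\infty$ (Timan, 1963). Define
$$\mathcal A_T(f)=\inf_{g\in\mathcal B_T}\|f-g\|_\infty,\qquad \mathcal A_\infty(f)=0.$$

Every $f\in\mathcal F$ satisfies
$$\|f(a\,\cdot)-f\|_\infty\to0\quad\text{as }a\to1, \tag{4}$$
so $\mathcal A_T(f)$ is continuous for $0<T<\infty$. Smoothing with the Fejér kernel gives continuity at $T=\infty$. The derivative bound gives continuity at $T=0$, where $\mathcal A_0(f)=(\sup f-\inf f)/2$. Since $\mathcal B_T$ is closed under uniform limits, $\mathcal A_T(f)>0$ if $T<\infty$ and $f$ is not differentiable.

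The other ingredient is an obstacle problem. For $\gamma\ge1$ and $\zeta\in\mathbb C$, let
$$Q_\gamma(\zeta)=\tfrac12\big[(\mathrm{Im}\,\zeta)^2+\min\{1+(\mathrm{Re}\,\zeta)^2,\ \gamma\}\big].$$
Call a subharmonic function on $\mathbb C$ *admissible* if it is at most $Q_\gamma$ everywhere and at most $0$ on $\mathbb R$. Let $V_\gamma$ be the supremum of the admissible functions.

**Lemma 1.** *The function $V_\gamma$ is admissible, and $|\mathrm{Im}\,\zeta|\le V_\gamma(\zeta)\le C(1+|\zeta|)|\mathrm{Im}\,\zeta|$. There is a number $\Omega(\gamma)$ such that*
$$V_\gamma(\zeta)=|\mathrm{Im}\,\zeta|\,\{\Omega(\gamma)+O(|\zeta|)\}\quad\text{as }\zeta\to0. \tag{5}$$
*These bounds are uniform in $\gamma$. The function $\Omega$ is nondecreasing, exceeds $1$ for $\gamma>1$, and satisfies*
$$\lim_{\gamma\to1}\Omega(\gamma)=\Omega(1)=1,\qquad \lim_{\gamma\to\infty}\Omega(\gamma)=2/\sqrt\pi.$$

## 3 EXACT MINIMAX RISK

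Write
$$K=\log k,\qquad L=\log(k^2/p),\qquad \gamma=K/L.$$
We consider sequences along which
$$k/p\to0,\qquad k^2/p\to\infty,\qquad \Omega(\gamma)\,(nL/k)^{1/2}\to T. \tag{6}$$

**Theorem 1.** *Fix $f\in\mathcal F$ and $0<\rho\le1$. In model (1), if (6) holds with $0<T\le\infty$, then*
$$r(F_f;\rho)\longrightarrow\rho\,\mathcal A_T(f).$$
*If $f(\infty)=0$, the conclusion also holds for $T=0$.*

For the truncated ℓ²-norm, the limit decreases from $\rho/2$, the risk of the best constant guess, to $0$. It is positive for every finite $T$. Thus, for $\sqrt p\ll k\ll p$, this norm is uniformly consistently estimable exactly when $n\gg k/\log(k^2/p)$. The exponential proxy of Zhang (2005), which Dicker (2014a) used for adaptive thresholding, corresponds to $f(u)=(1-e^{-u^2/4})/u^2$.

Another proxy gives a closed form. The ideal linear risk $\sum_j b_j^2/(1+kb_j^2)$ is within a factor of two of $\|\mathbf b\|_{t,1/k}^2$, and it corresponds to $f(u)=(1+u^2)^{-1}$. A classical formula of Bernstein states that $\mathcal A_T(f)=e^{-T}/2$ for this function (see Timan, 1963). So if $\sqrt p\ll k\ll p$ and $n\sim ck/L$, then
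$$r(F_f;\rho)\to\begin{cases}\dfrac\rho2\,e^{-\sqrt c}&\text{if }k=p^{1-o(1)},\\[2mm] \dfrac\rho2\,e^{-2\sqrt{c/\pi}}&\text{if }k=p^{1/2+o(1)}.\end{cases}$$

Approximation theory has been central to the estimation of nonsmooth functionals since Lepski et al. (1999). For normal means, Cai and Low (2011) found the sharp constant for the ℓ¹-norm of a bounded vector, and Collier et al. (2020) found rates on sparse classes. In regression, Fan et al. (2026) showed that the law of i.i.d. coefficients can be learned from $n=p^{1-o(1)}$ observations, and proved a corresponding lower bound. Theorem 1 concerns arbitrary fixed coefficients, reaches sample sizes as small as $p^{1/2+o(1)}$, and gives the limiting risk.

We now describe the estimator. Call (6) with $0<T<\infty$ the *critical regime*. In this regime $n\asymp k/L$, $n/k\to0$, $n/\sqrt p\to\infty$, and every power of $K$ is $o(n)$. We measure a coefficient $b$ on three scales:
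$$u=\sqrt k\,b,\qquad \theta=\sqrt n\,b,\qquad \zeta=\theta/\sqrt L=u/\Lambda,\qquad\text{where }\Lambda=(kL/n)^{1/2}\asymp L. \tag{7}$$
These relations between $u$, $\theta$ and $\zeta$ are used throughout, for complex values too. In particular,
$$LQ_\gamma(\zeta)=\tfrac12\big[(\mathrm{Im}\,\theta)^2+\min\{L+(\mathrm{Re}\,\theta)^2,\ K\}\big].$$

**Lemma 2.** *In the critical regime, fix $f\in\mathcal F$ with $f(\infty)=0$, and fix $\epsilon>0$. There are $\delta>0$ and $C$ such that, for all large $p$, some entire function $g$, real on $\mathbb R$, satisfies*
$$\|f-g\|_\infty\le\mathcal A_T(f)+\epsilon,\qquad |u^2g(u)|\le Ce^{(1-\delta)LQ_\gamma(\zeta)}\quad(u\in\mathbb C). \tag{8}$$

Given $f\in\mathcal F$, apply Lemma 2 to $f-f(\infty)$. Put $h(\theta)=u^2g(u)$ and $H(x)=Eh(x+iZ)$. With $\mathbf z=X^\top\mathbf y/\|\mathbf y\|$, define
$$\hat F=f(\infty)\,\frac{\|\mathbf z\|^2-p}{n}+\frac1k\sum_{j=1}^pH(z_j). \tag{9}$$
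This estimator uses neither $\sigma$ nor $\rho$, and it needs no preliminary fit. It also extends to correlated predictors with known covariance.

**Proposition 1.** *In the critical regime,*
$$E|\hat F-F_f(\mathbf b)|\le\|\mathbf b\|^2\{\mathcal A_T(f)+\epsilon\}+o(1),$$
*uniformly in $(\boldsymbol\beta,\sigma)$. The same holds with $\mathbf z=\Sigma^{-1}X^\top\mathbf y/\|\mathbf y\|$ if the rows of $X$ are i.i.d. $N(0,\Sigma)$, where $\Sigma^{-1}$ is known and has unit diagonal and bounded operator norm.*

The statistic $\mathbf z$ and its conditional normality were used by Carpentier and Verzelen (2021). Since $|\mathrm{Im}\,\zeta|\le Q_\gamma(\zeta)$, the growth bound in (8) holds for any fixed, rapidly decaying $g$ of type below $\liminf(nL/k)^{1/2}$. With such a $g$, (9) is an explicit Fourier estimator in the manner of Jin (2008). This simpler choice replaces $\Omega$ by $1$, at the cost of a factor of at most $4/\pi$ in the sample size.

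## 4 THE BEST-SUBSET R²

Define
$$n^*(k,p)=k\,\frac{\log(e+p/k^2)}{\log(e+k^2/p)}.$$

**Theorem 2.** *Fix $0<\rho\le1$, and let $k\ge1$ be integers with $k/p\to0$. In model (1),*
$$r(R_k^2;\rho)\to0\quad\text{if and only if}\quad n/n^*(k,p)\to\infty.$$

In particular, consistency is possible for some $n=o(k)$ exactly when $k^2/p\to\infty$.

Prediction can be impossible at such sample sizes, even if the relevant variables are known. Give $k$ specified coefficients independent random signs and magnitude $\{(1-\sigma^2)/k\}^{1/2}$, with $0<\sigma<1$ fixed. The mutual information between $\boldsymbol\beta$ and the data is at most $n\log(1/\sigma)$. Pinsker's inequality, applied to each sign, gives $E\|E(\boldsymbol\beta\mid X,\mathbf y)\|^2=O(n/k)$. So the Bayes predictor is asymptotically no better than zero.

The closest earlier results are those of Carpentier and Verzelen (2019, 2021) on testing $k$-sparsity. In the location model with unit noise and $k>\sqrt p$, they found the squared separation distance $k/\log(1+k/\sqrt p)$. In regression with known $\sigma$, they found $\sigma^2k/(n\log p)$ for $p^{1/2+c}\le k\le c'n/\log p$. Extrapolating these rates suggests the order of $n^*$. However, their regression tests use a lasso fit and need $n\gtrsim k\log p$, which exceeds $n^*$ by a factor of order $\log^2p$ in that range. Their moment-matching lower bound assumes $k<n$.

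For $k\ge n$, they show that the separation distance, measured in units of $\sigma$, is infinite. Theorem 2 shows that the problem remains solvable beyond that point when error is measured as a fraction of the response variance.

The case $k=O(\sqrt p)$ is included for completeness. It uses standard thresholding and detection arguments (Ingster et al., 2010; Verzelen, 2012).

## 5 LOWER BOUNDS

We construct two priors that give different values to $F_f$ and nearly the same law to the data. They come from Hahn–Banach duality, as in Lepski et al. (1999) and Polyanskiy and Wu (2019). In the location model, a product prior gives a product law for the data, and the comparison reduces to one coordinate. This fails in regression. Revealing all coefficients but one would restore a scalar problem, but it would lower the effective noise variance from $\sigma^2+\|\boldsymbol\beta\|^2$ to $\sigma^2$ and lose the constant.

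Instead, we show that the influence function of *every* bounded statistic obeys almost the same growth bound as the function $h$ behind (9).

Fix $0<\rho'<1$, set $\sigma^2=1-\rho'$, and let $\tau=\tau_p\to0$. Put $w_0=1/2$, and put $w_s=n/(pK^4)$ for integers $s$ with $1\le|s|\le K$. Let $\mathcal P$ be the convex set of symmetric laws $\pi$ on $[-K,K]$ such that
$$\pi(\{s\})\ge w_s\ \ (s\in\mathbb Z,\ |s|\le K),\qquad \Big|\frac pn\int\theta^2d\pi-\rho'\Big|\le\tau,\qquad \frac pn\int_{|\theta|>\tau}\theta^2d\pi\le\tau. \tag{10}$$
Under the prior $\pi$, the variables $\sqrt n\beta_j$ are i.i.d. with law $\pi$.

For a real statistic $S$ with $|S|\le1$, let $\psi_j(\theta)$ be its expectation when $\sqrt n\beta_j$ is set equal to $\theta$ and the other coefficients follow the prior. Let $\psi=p^{-1}\sum_j\psi_j$.

**Proposition 2.** *In the critical regime, fix $\delta>0$. For all large $p$, every $\pi\in\mathcal P$ and every such $S$, the function $\psi$ extends analytically to a neighborhood of the disc $|\theta|\le K$. For some real $c_0=c_0(S,\pi,p)$,*
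$$k\,|\psi(\theta)-\psi(0)-c_0\theta^2|\le Ce^{(1+\delta)LQ_\gamma(\zeta)},\qquad|\theta|\le K. \tag{11}$$

The proof reveals a random set of coefficients that sit at a known atom of $\pi$. Once their contribution is subtracted from $\mathbf y$, their columns are independent of everything else, and this yields square-root cancellation across coordinates. The correct effective noise variance comes from bounding the overlap between two posterior draws of $\boldsymbol\varepsilon$.

Functions obeying (11) cannot approximate $f$ asymptotically better than functions of type $(1+\delta)T$. Duality then gives the following result.

**Proposition 3.** *In the critical regime, fix $f\in\mathcal F$, $0<\rho_1\le\rho'<1$, $u_*>0$ and $\delta>0$, and let $\sigma^2=1-\rho'$. There are priors $\pi_0,\pi_1$ and numbers $\mu_0,\mu_1$, depending on $p$, with the following properties.*

*(i) The total variation distance between the two laws of $(X,\mathbf y)$ tends to $0$.*

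*(ii) Under $\pi_i$, $F_f(\mathbf b)=\mu_i+o_P(1)$, and $\liminf(\mu_1-\mu_0)\ge2\rho_1\mathcal A_{(1+\delta)T}(f)$.*

*(iii) Under both priors, $\|\boldsymbol\beta\|^2=\rho'+o_P(1)$. The coefficients with $\sqrt k|\beta_j|=u_*$ contribute at least $\rho'-\rho_1-o_P(1)$ to this sum.*

Property (iii) lets us pin the $k$th largest coefficient at a chosen value. By (3), this turns $R_k^2$ into an additive functional.

## 6 Conclusions

With independent Gaussian predictors and $\sqrt p\ll k\ll p$, sparsity at level $k$ can be measured from $o(k)$ observations. We found the necessary sample size and, for additive measures such as the truncated ℓ²-norm, the exact limiting risk.

Our upper bound needs a known design covariance, and our lower bounds are for the identity. The Gaussian assumption matters: for fixed $k$, non-Gaussian product designs can permit sparsity testing with a sample size independent of $p$ (Chen et al., 2020). We have not found a closed form for $\Omega(\gamma)$ when $1<\gamma<\infty$, or the exact limiting risk for $R_k^2$ at finite $T$.

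## References

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Stat.* **39** 1012–1041.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Stat.* **47**. arXiv:1703.00167.

Carpentier, A. and Verzelen, N. (2021). Optimal sparsity testing in linear regression model. *Bernoulli* **27**. arXiv:1901.08802.

Chen, X., De, A. and Servedio, R. A. (2020). Testing noisy linear functions for sparsity. *STOC*.

Collier, O., Comminges, L. and Tsybakov, A. B. (2020). On estimation of nonsmooth functionals of sparse normal means. *Bernoulli* **26**. arXiv:1805.10791.

Dicker, L. H. (2014a). Sparsity and the truncated ℓ²-norm. *AISTATS*, JMLR W&CP **33**.

Dicker, L. H. (2014b). Variance estimation in high-dimensional linear models. *Biometrika* **101** 269–284.

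Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** 425–455.

Fan, Z., Shen, Y., Wang, H. and Wu, Y. (2026). Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity. arXiv:2608.16771.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **58** 13–30.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*. 3rd ed. North-Holland.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* **4** 1476–1526.

Jin, J. (2008). Proportion of non-zero normal means: Universal oracle equivalences and uniformly consistent estimators. *J. Roy. Stat. Soc. B* **70** 461–493.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*. arXiv:1805.01626.

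Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Rel.* **113** 221–253.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *COLT*. arXiv:1903.05046.

Timan, A. F. (1963). *Theory of Approximation of Functions of a Real Variable*. Pergamon.

Valiant, G. and Valiant, P. (2011). Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*.

Verzelen, N. (2012). Minimax risks for sparse regressions: Ultra-high dimensional phenomenons. *Electron. J. Stat.* **6** 38–90.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24** 3683–3710.

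Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE T. Inform. Theory* **62** 3702–3720.

Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Stat.* **33** 54–100.

---

# SUPPLEMENTARY MATERIAL

## A THE OBSTACLE PROBLEM

Let $\omega_R$ be the harmonic measure of the circular arc in the upper half-disc of radius $R$ centered at $0$. Reflection across the diameter shows that $\omega_R(\zeta)\le C\,\mathrm{Im}\,\zeta/R$ for $|\zeta|\le R/2$.

### A.1 Proof of Lemma 1

*General bounds.* Let $v_1(\zeta)$ equal $|\mathrm{Im}\,\zeta|$ when $|\mathrm{Im}\,\zeta|\le1$, and $\{1+(\mathrm{Im}\,\zeta)^2\}/2$ otherwise. This function is convex and admissible, so $V_\gamma\ge|\mathrm{Im}\,\zeta|$.

Every admissible function is at most $(1+|\zeta|^2)/2$. Comparison with $R^2\omega_R$ for $R=2(1+|\zeta|)$ bounds it by $C(1+|\zeta|)|\mathrm{Im}\,\zeta|$. The upper semicontinuous regularization of $V_\gamma$ is subharmonic, obeys this bound, and is at most $Q_\gamma$. It is therefore admissible and equals $V_\gamma$. By symmetry, $V_\gamma(\bar\zeta)=V_\gamma(\zeta)$.

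On an upper half-disc of absolute radius, $V_\gamma\le1/2\le Q_\gamma$. Poisson modification in any disc inside it preserves admissibility, so $V_\gamma$ is harmonic there. It vanishes continuously on the diameter, and odd reflection gives (5) uniformly in $\gamma$.

Monotonicity of $\Omega$ follows from that of $Q_\gamma$. The maximum principle in the strip $0\le\mathrm{Im}\,\zeta\le1$ gives $V_1\le\mathrm{Im}\,\zeta$ there, so $\Omega(1)=1$. Since $Q_\gamma\le\gamma Q_1$, we also have $\Omega(\gamma)\le\gamma$.

*Explicit competitors.* Work in the upper half-plane. For $0\le a<1$, put
$$\Delta_a=\{z:a^2|z|^4+2\,\mathrm{Re}(z^2)+1\le0\},\qquad \varphi_a(z)=\Big(\frac{1+z^2}{1+a^2z^2}\Big)^{1/2}.$$
In the variable $z^2$, the set $\Delta_a$ is a disc, or a half-plane if $a=0$. It contains the segment from $i$ to $i/a$, which is a ray if $a=0$. Off this segment, $\varphi_a$ has an analytic branch that is positive on $\mathbb R$.

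The equation $\varphi_a(z)^2=-\bar z^2$ holds exactly on $\partial\Delta_a$. Checking the sign at the lowest point $iy_0$ of $\Delta_a$ on the imaginary axis shows that $\varphi_a(z)=i\bar z$ on $\partial\Delta_a$.

Outside $\Delta_a$, set $U_a(z)=\mathrm{Im}\int_0^z\varphi_a$. Its gradient agrees with that of $|z|^2/2$ on $\partial\Delta_a$, and nowhere outside $\Delta_a$. Hence $U_a$ is single valued and equals $(c_a+|z|^2)/2$ on $\partial\Delta_a$, where
$$c_a=2\int_0^{y_0}\varphi_a(is)\,ds-y_0^2=\int_0^1\Big(\frac{1-s^2}{1-a^2s^2}\Big)^{1/2}ds.$$
The second equality holds because $s\mapsto\varphi_a(is)$ is a decreasing involution of $[0,1]$ with fixed point $y_0$. As $a$ goes from $0$ to $1$, $c_a$ increases strictly from $\pi/4$ to $1$. Extend $U_a$ by $(c_a+|z|^2)/2$ on $\Delta_a$. The result is $C^1$ and subharmonic.

Suppose that $a>0$. Then $\varphi_a=1/a+O(|z|^{-2})$ at infinity, so $U_a-\mathrm{Im}\,z/a$ is bounded. The maximum principle gives $U_a\le\mathrm{Im}\,z/a$, and the minimum principle outside $\Delta_a$ gives $U_a\ge0$.

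The function $(c_a+|z|^2)/2-U_a$ is positive on $\mathbb R$ and near infinity, vanishes on $\Delta_a$, and has no critical point elsewhere. It is therefore nonnegative.

It follows that the even extension of $U_a(\sqrt{c_a}\,\zeta)/c_a$ is admissible for $\gamma=1/(a^2c_a)$. Thus
$$\Omega\big(1/(a^2c_a)\big)\ge c_a^{-1/2}.$$
These values of $\gamma$ cover $(1,\infty)$. So $\Omega>1$ there, and $\lim_{\gamma\to\infty}\Omega(\gamma)\ge2/\sqrt\pi$.

*The matching upper bound.* Let $v_0(\zeta)=(4/\pi)U_0(\sqrt\pi\,\zeta/2)$. In the upper half-plane outside $(2/\sqrt\pi)\Delta_0$, the function $V_\gamma-v_0$ is subharmonic and is nonpositive on the boundary. Its positive part, extended by zero, is subharmonic on $\mathbb C$ and is $O(1+|\zeta|^2)$. Apart from a bounded set, it is supported in two sectors of opening $\pi/3$. By the Phragmén–Lindelöf principle it is bounded, and hence it is identically zero. Thus $V_\gamma\le v_0$ near $0$, and $\Omega(\gamma)\le2/\sqrt\pi$. ∎

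### A.2 A Local Comparison

**Lemma 3.** *Let $v$ be subharmonic near the disc $|\zeta|\le R$. Suppose that $v\le Q_\gamma$ on the disc and $v\le0$ on $[-R,R]$. Then $v\le V_\gamma+C\gamma|\mathrm{Im}\,\zeta|/R$ for $|\zeta|\le R/2$.*

*Proof.* Define $\tilde v=\max(v-\gamma\omega_R/2,\ v_1)$ in the upper half-disc, and $\tilde v=v_1$ in the rest of the upper half-plane. Since $Q_\gamma\le v_1+\gamma/2$, the two pieces glue to a subharmonic function. This function is nonnegative and tends to $0$ on $\mathbb R$, so its even extension is admissible. Therefore $v\le V_\gamma+\gamma\omega_R/2$ in the upper half-disc. The lower half-disc is treated in the same way. ∎

## B UPPER BOUNDS

### B.1 Proof of Lemma 2

We use Theorem 4.4.2 of Hörmander (1990). If $W$ is subharmonic on $\mathbb C$ and $\int|\xi|^2e^{-2W}<\infty$, then $\bar\partial v=\xi$ has a solution with
$$\int|v|^2e^{-2W}(1+|u|^2)^{-2}\le\int|\xi|^2e^{-2W}.$$

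Choose a small $\delta>0$ and $g_0\in\mathcal B_{(1-4\delta)T}$ with $\|f-g_0\|_\infty\le\mathcal A_T(f)+\epsilon/3$. Let $q(u)=\{\sin(\alpha u)/(\alpha u)\}^6$. Take $\alpha>0$ so small that $6\alpha\le\delta T/4$ and $\|f(1-q^2)\|_\infty\le\epsilon/3$, which is possible because $f(\infty)=0$. Then $g_1=g_0q$ satisfies
$$|g_1(u)|\le C(1+|u|)^{-6}e^{(1-7\delta/2)T|\mathrm{Im}\,u|}.$$

Put $W(u)=(1-3\delta)LV_\gamma(u/\Lambda)$. We have $\Omega(\gamma)L/\Lambda\to T$. So by (5), there is a fixed $r>0$ such that, for large $p$,
$$W(u)\ge(1-7\delta/2)T|\mathrm{Im}\,u|\qquad(|u|\le2r\Lambda).$$

Let $0\le\chi\le1$ be a smooth cutoff with bounded gradient, equal to $1$ for $|u|\le r\Lambda$ and to $0$ for $|u|\ge2r\Lambda$. Then $\int|g_1\bar\partial\chi|^2e^{-2W}=O(\Lambda^{-10})$. Hörmander's theorem gives $v$ such that $G=\chi g_1-v$ is entire and
$$\int|v|^2e^{-2W}(1+|u|^2)^{-2}\to0.$$

For real $u$, Lemma 1 shows that $W\le C$ on the disc of radius $(1+|u|)^{-1}$ about $u$. Average the entire function $G-g_1=-v-(1-\chi)g_1$ over this disc. The Cauchy–Schwarz inequality gives
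$$|G(u)-g_1(u)|\le o(1)(1+|u|)^3\qquad(u\in\mathbb R).$$

For complex $u$, average $G$ over the unit disc about $u$. We have $|\chi g_1|\le Ce^W$ and $W\le(1-3\delta)LQ_\gamma$. Also, $\log Q_\gamma$ is Lipschitz with an absolute constant, and $\Lambda\to\infty$. Hence
$$|G(u)|\le C(1+|u|)^2e^{(1-2\delta)LQ_\gamma(\zeta)}.$$
Replacing $G(u)$ by $\{G(u)+\overline{G(\bar u)}\}/2$ makes it real on $\mathbb R$ and preserves both bounds.

Set $g=Gq$. The identity
$$f-g=f(1-q^2)+q^2(f-g_0)-q(G-g_1)$$
gives the first inequality in (8). The second follows because $6\alpha|\mathrm{Im}\,u|\le6\alpha\Lambda Q_\gamma(\zeta)\le\delta LQ_\gamma(\zeta)$ for large $p$. ∎

### B.2 Proof of Proposition 1

We treat general $\Sigma$. Let $N=\|\mathbf y\|^2/\mathrm{Var}(y_1)\sim\chi_n^2$ and $\theta_j=\sqrt N\,b_j$. Gaussian conditioning gives
$$\mathbf z\mid\mathbf y\ \sim\ N\big(\sqrt N\,\mathbf b,\ \Sigma^{-1}-\mathbf b\mathbf b^\top\big). \tag{12}$$
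In particular, $\|\mathbf b\|\le C$, and $z_j$ has conditional mean $\theta_j$ and variance $1-b_j^2$.

The statistic $(\|\mathbf z\|^2-p)/n$ has conditional mean $(N-1)\|\mathbf b\|^2/n$ and conditional variance at most $C(p+N)/n^2$. It therefore estimates $\|\mathbf b\|^2$ with mean absolute error $o(1)$, and we may assume $f(\infty)=0$.

By (8), we can shift the contour in the definition of $H$. For every real $s$,
$$H(x)=\frac1{\sqrt{2\pi}}\int h(s+iy)\,e^{(s+iy-x)^2/2}\,dy.$$
Differentiate in $x$, and then take $s=x$ and $s=x/2$ in turn. This gives
$$|H'(x)|+|H''(x)|\le Ck^{(1-\delta)/2},\qquad |H'(x)|^2\le C(1+x^2)\,e^{(1-\delta)L+(1-\delta/2)x^2/2}.$$

If $|\theta_j|\le1$, the second bound gives $E\{H'(z_j)^2\mid\mathbf y\}\le Ce^{(1-\delta)L}$. There are at most $N$ other indices, and for these we use the first bound. By the Gaussian Poincaré inequality,
$$\mathrm{Var}(\hat F\mid\mathbf y)\le\frac C{k^2}\big\{pe^{(1-\delta)L}+Nk^{1-\delta}\big\}=C\big\{e^{-\delta L}+Nk^{-1-\delta}\big\}.$$
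The expectation of the right side tends to $0$.

The mean value property gives $EH(\theta+Z')=Eh(\theta+Z'+iZ)=h(\theta)$. Changing the variance from $1$ to $1-b_j^2$ changes this expectation by at most $b_j^2\|H''\|_\infty/2$. Therefore
$$E(\hat F\mid\mathbf y)=\frac Nn\sum_jb_j^2\,g\big(\sqrt{N/n}\,\sqrt k\,b_j\big)+O(k^{-1/2}).$$
Replacing $g$ by $f$ costs at most $\|\mathbf b\|^2\{\mathcal A_T(f)+\epsilon\}$ in expectation. By (4) and $E|N/n-1|\to0$, replacing $N/n$ by $1$ then costs $o(1)$, uniformly. ∎

## C LOWER BOUNDS

### C.1 Proof of Proposition 2

**Step 1: revealing coefficients at an atom.** Fix an integer $s$ with $|s|\le K$, and write $\pi=w_s\delta_s+(1-w_s)\pi'$. Generate the coefficients from this mixture, and let $J$ be the set of indices assigned to its first component. Let $\boldsymbol\beta^\circ$ be $\boldsymbol\beta$ with the coordinates in $J$ set to zero. Define
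$$\mathbf y^\circ=X\boldsymbol\beta^\circ+\sigma\boldsymbol\varepsilon,$$
and let $\mathcal G$ be the σ-field generated by $(J,X_{J^c},\mathbf y^\circ)$.

Given $\mathcal G$, the columns $\mathbf x_j$ with $j\in J$ are i.i.d. $N(0,I_n)$ and independent of $\boldsymbol\varepsilon$. These columns and $\mathcal G$ determine the data, and hence $S$.

Let $\boldsymbol\beta'$ be a conditionally independent copy of $\boldsymbol\beta^\circ$ given $\mathcal G$, and put $\boldsymbol\varepsilon'=(\mathbf y^\circ-X\boldsymbol\beta')/\sigma$. Then $\boldsymbol\varepsilon$ and $\boldsymbol\varepsilon'$ are i.i.d. given $\mathcal G$, and each is marginally $N(0,I_n)$.

**Step 2: the overlap.** We claim that, for each fixed $\kappa>0$,
$$P\{\boldsymbol\varepsilon^\top\boldsymbol\varepsilon'>(\sigma^2+\kappa)n\}\le Ce^{-cn/K^2}, \tag{13}$$
uniformly in $s$ and $\pi$. The proof is a restricted second moment argument; see Reeves et al. (2019) for related calculations.

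Let $P_0$ be the law under which $X$ and $\mathbf y^\circ$ are independent and standard Gaussian. Let $\mathcal L_{\mathbf v}$ be the likelihood ratio, relative to $P_0$, of the model with coefficients $\mathbf v$ and noise variance $\sigma^2$. For a single observation, let $e,e'$ be the residuals under $\mathbf v,\mathbf v'$, divided by $\sigma$, and put
$$\Gamma(\lambda,\mathbf v,\mathbf v')=E_0\big(\mathcal L_{\mathbf v}\mathcal L_{\mathbf v'}e^{\lambda ee'}\big).$$
By rotation we may take $\mathbf v,\mathbf v'\in\mathbb R^2$. So $\Gamma$ is a three-dimensional Gaussian integral, and it is smooth on the open set where it is finite.

Suppose that $\|\mathbf v\|^2=\|\mathbf v'\|^2=\rho'$. One observation then has covariance $I+A_{\mathbf v}$, where $A_{\mathbf v}=\begin{pmatrix}0&\mathbf v\\ \mathbf v^\top&0\end{pmatrix}$ has norm below $1$. Hence
$$\Gamma(0,\mathbf v,\mathbf v')=\det(I-A_{\mathbf v}A_{\mathbf v'})^{-1/2}=(1-\mathbf v^\top\mathbf v')^{-1}<\infty. \tag{14}$$

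If also $\mathbf v\perp\mathbf v'$, then $\mathcal L_{\mathbf v}\mathcal L_{\mathbf v'}\,dP_0$ is a probability measure. Under it, $y\sim N(0,1)$, and $e,e'$ are independent given $y$, each with mean $\sigma y$. So $\partial_\lambda\log\Gamma=\sigma^2$ at $\lambda=0$.

By compactness, we can therefore fix small $\lambda,\eta,c_1>0$, with $\rho'+\eta<1$, that have the following property. Whenever both squared norms are within $\eta$ of $\rho'$,
$$e^{-\lambda(\sigma^2+\kappa)}\Gamma(\lambda,\mathbf v,\mathbf v')\le\begin{cases}e^{-2c_1}&\text{if }|\mathbf v^\top\mathbf v'|\le2\eta,\\ C&\text{otherwise.}\end{cases} \tag{15}$$

Define
$$\mathcal K=\Big\{\mathbf v:\ \big|\|\mathbf v\|^2-\rho'\big|\le\eta,\ \ \sum_jv_j^2\,\mathbf 1(\sqrt n|v_j|>\tau)\le\eta^2\Big\}.$$
The variables $(\beta_j^\circ)^2$ are i.i.d. and at most $K^2/n$. Removing $J$ lowers the expected squared norm by at most $K^{-2}$. So (10) and Bernstein's inequality give $P(\boldsymbol\beta^\circ\notin\mathcal K)\le Ce^{-cn/K^2}$. The same holds for $\boldsymbol\beta'$.

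Let $\Pi_J$ be the prior law of $\boldsymbol\beta^\circ$ given $J$. Under $\Pi_J$, given the magnitudes, the coordinates with $\sqrt n|v_j|\le\tau<1$ have independent symmetric signs. For $\mathbf v,\mathbf v'\in\mathcal K$, the other coordinates of $\mathbf v$ contribute at most $\eta$ to $|\mathbf v^\top\mathbf v'|$. Hoeffding's inequality gives
$$\Pi_J^{\otimes2}\{\mathbf v,\mathbf v'\in\mathcal K,\ |\mathbf v^\top\mathbf v'|>2\eta\}\le2e^{-\eta^2n/(2\tau^2)}.$$

For the full sample, let $\bar{\mathcal L}=\int\mathcal L_{\mathbf v}\,d\Pi_J(\mathbf v)$. Given $J$, this is the likelihood ratio of the true law of $(X_{J^c},\mathbf y^\circ)$, so $P(\bar{\mathcal L}\le e^{-c_1n})\le e^{-c_1n}$. Given $J$, the joint law of $(\boldsymbol\beta^\circ,\boldsymbol\beta',X_{J^c},\mathbf y^\circ)$ has density $\mathcal L_{\mathbf v}\mathcal L_{\mathbf v'}/\bar{\mathcal L}$ with respect to $\Pi_J^{\otimes2}\otimes P_0$.

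Chernoff's bound and (15) now show that the probability in (13) is at most
$$Ce^{-cn/K^2}+e^{-c_1n}+e^{c_1n}\big\{e^{-2c_1n}+2C^ne^{-\eta^2n/(2\tau^2)}\big\}.$$
Since $\tau\to0$, this proves (13).

**Step 3: a bound around each atom.** For complex $\vartheta$ with $|\vartheta|\le K$, put $a=\vartheta/(\sigma\sqrt n)$ and
$$\ell(\mathbf x,\mathbf e)=\exp\big(a\,\mathbf x^\top\mathbf e-a^2\|\mathbf x\|^2/2\big).$$
For real $\vartheta$, $\ell(\mathbf x_j,\boldsymbol\varepsilon)$ is the likelihood ratio for adding $\vartheta/\sqrt n$ to $\beta_j$. Thus
$$\psi(s+\vartheta)=\frac1{pw_s}E\Big\{S\sum_{j\in J}\ell(\mathbf x_j,\boldsymbol\varepsilon)\Big\}. \tag{16}$$
Since $E|\ell|=\{1-(\mathrm{Im}\,a)^2\}^{-n/2}$, this formula extends $\psi$ analytically to the strip $|\mathrm{Im}\,\theta|<\sigma\sqrt n$.

Write $E_{\mathbf x}$ for integration over $\mathbf x\sim N(0,I_n)$. Define
$$m(\mathbf e)=E_{\mathbf x}\ell(\mathbf x,\mathbf e),\qquad G(\mathbf x)=E\{\ell(\mathbf x,\boldsymbol\varepsilon)\mid\mathcal G\}.$$
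Split $\ell=m+(\ell-m)$ in (16), and condition the second part on $\mathcal G$ and $X_J$. By Step 1,
$$\psi(s+\vartheta)=\frac{E\{S\,|J|\,m(\boldsymbol\varepsilon)\}}{pw_s}+\frac1{pw_s}E\Big[S\sum_{j\in J}\{G(\mathbf x_j)-E_{\mathbf x}G\}\Big]. \tag{17}$$

*The first term of (17).* With $t=a^2$, we have
$$m(\mathbf e)=m_t(\mathbf e)=(1+t)^{-n/2}\exp\Big\{\frac{t\|\mathbf e\|^2}{2(1+t)}\Big\},\qquad E\{m_t(\boldsymbol\varepsilon)m_{t'}(\boldsymbol\varepsilon)\}=(1-tt')^{-n/2}.$$
So in the expansion $m_t=1+\sum_{r\ge1}t^rP_r$, the real coefficients $P_r(\boldsymbol\varepsilon)$ are orthogonal, with $EP_r^2\le(n/2)^r$. Since $n|t|^2\to0$, the terms with $r\ge2$ have total $L^2$-norm at most $Cn|t|^2$.

Now $|J|$ is independent of $\boldsymbol\varepsilon$ and has mean $pw_s$. The first term of (17) therefore equals
$$\psi(s)+c_s\vartheta^2+O(|\vartheta|^4/n),\qquad\text{with } c_s\in\mathbb R,\ \ |c_s|\le Cn^{-1/2}.$$

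*The second term of (17).* Given $\mathcal G$, the summands are independent and centered. By the Cauchy–Schwarz inequality, this term has modulus at most $(pw_s)^{-1/2}(E\,E_{\mathbf x}|G|^2)^{1/2}$. Integrating over $\mathbf x$ gives
$$E\,E_{\mathbf x}|G|^2=E\left[\{1+2\,\mathrm{Re}(a^2)\}^{-n/2}\exp\left\{\frac{a^2\|\boldsymbol\varepsilon\|^2+\bar a^2\|\boldsymbol\varepsilon'\|^2+2|a|^2\boldsymbol\varepsilon^\top\boldsymbol\varepsilon'}{2\{1+2\,\mathrm{Re}(a^2)\}}\right\}\right].$$

Take $\kappa=\delta\sigma^2/2$. Consider the event that both squared norms are within $\kappa n$ of $n$ and that $\boldsymbol\varepsilon^\top\boldsymbol\varepsilon'\le(\sigma^2+\kappa)n$. On this event, the logarithm of the modulus of the integrand is at most
$$n|a|^2(\sigma^2+2\kappa)+O(n|a|^4)=(1+\delta)|\vartheta|^2+o(1).$$

Everywhere, the modulus is at most $\exp[CK^2\{1+(\|\boldsymbol\varepsilon\|^2+\|\boldsymbol\varepsilon'\|^2)/n\}]$, whose second moment is at most $e^{CK^2}$. By (13) and chi-squared concentration, the complementary event has probability at most $Ce^{-cn/K^2}$. Since $n\gg K^4$, it contributes $o(1)$.

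Combine the two terms, and use $n\ge\sqrt p$ to absorb $|\vartheta|^4/n$. We obtain
$$|\psi(s+\vartheta)-\psi(s)-c_s\vartheta^2|\le C(pw_s)^{-1/2}e^{(1+\delta)|\vartheta|^2/2}. \tag{18}$$

**Step 4: the two parts of the obstacle.** Let $\Psi(\theta)=k\{\psi(\theta)-\psi(0)-c_0\theta^2\}$. Taking $s=0$ in (18) gives
$$|\Psi(\theta)|\le Ce^{L/2+(1+\delta)|\theta|^2/2}.$$

For every $s$, we have $(pw_s)^{-1/2}\le K^2/\sqrt n$. Summing (18) over unit steps gives $|\psi(s)-\psi(0)|\le CK^3/\sqrt n$. Given $|\theta|\le K$, apply (18) with $s$ equal to $\mathrm{Re}\,\theta$ rounded toward zero. Since $k/\sqrt n\le C\sqrt{kK}$,
$$|\Psi(\theta)|\le CK^4\sqrt k\,e^{(1+\delta)(\mathrm{Im}\,\theta)^2/2}\le Ce^{(1+\delta)\{K+(\mathrm{Im}\,\theta)^2\}/2}.$$
Taking the smaller of these two bounds proves (11). ∎

### C.2 Proof of Proposition 3

**Step 1: a converse to Lemma 2.** Put $u_0=(k/p)^{1/4}$ and
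$$I=\{u\in\mathbb R:\ |u|\ge u_0,\ |\theta|\le K\}.$$
Let $\mathcal H$ be the convex symmetric set of even functions $g(u)$ that are analytic near the disc $|\theta|\le K$, are real on its diameter, and satisfy $|g|\le e^{(1+\delta)LQ_\gamma(\zeta)}$ on the disc. For $M\ge1$, let $W_M(u)=\min\{M,\max(1,M^2|\theta|)\}$, and define
$$d(M)=\inf_{c\in\mathbb R,\ g\in\mathcal H}\ \sup_{u\in I}\frac{|f(u)-c-g(u)|}{W_M(u)}.$$
We claim that, for each fixed $M$,
$$\liminf_{p\to\infty}d(M)\ge\mathcal A_{(1+\delta)T}(f). \tag{19}$$

Pass to a subsequence attaining the lower limit, and choose $G=c+g$ within $o(1)$ of the infimum. These functions are uniformly bounded on $I$. Evaluating at $u=1$ gives $|c|\le Ce^{(1+\delta)L/2}$. Since $Q_\gamma\ge1/2$, it follows that $|G|\le C_1e^{(1+\delta)LQ_\gamma}$ on the disc.

Let $B$ be the larger of $C_1$ and the maximum of $|G|$ on the diameter. Apply Lemma 3 to $\{(1+\delta)L\}^{-1}\log|G/B|$, as a function of $\zeta$, with $R=K/\sqrt L$. Here $\gamma/R=L^{-1/2}\to0$. Together with (5), this gives
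$$|G(u)|\le B\exp\big[\{(1+\delta)T+o(1)\}|\mathrm{Im}\,u|\big],$$
uniformly for $u$ in compact sets.

Cauchy's estimate gives $|G'|\le CB$ on $[-1,1]$. Hence $B\le C+Cu_0B$, and $B$ is bounded because $u_0\to0$. By Montel's theorem, a subsequence of the functions $G$ converges locally uniformly to a member of $\mathcal B_{(1+\delta)T}$. Each fixed real $u\ne0$ eventually lies in $I$ and has $W_M(u)=1$. So the limit is uniformly within $\liminf d(M)$ of $f$, which proves (19).

By a diagonal argument, (19) also holds for some sequence $M=M_p\to\infty$. Fix such a sequence.

**Step 2: the priors.** The Hahn–Banach and Riesz theorems give a signed measure $\nu$ on $I$ such that $\int W_M\,d|\nu|\le1$ and
$$\int(f-c-g)\,d\nu\ge d(M)\qquad(c\in\mathbb R,\ g\in\mathcal H).$$
If $d(M)=0$, take $\nu=0$. All the functions involved are even, so we may take $\nu$ symmetric. It follows that
$$\nu(I)=0,\qquad\int f\,d\nu\ge d(M),\qquad\sup_{g\in\mathcal H}\Big|\int g\,d\nu\Big|\le\|f\|_\infty. \tag{20}$$

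The measures $2\rho_1\nu_-$ and $2\rho_1\nu_+$ have equal mass, which is at most $\rho_1$. Add to both the same symmetric measure on $\{\pm u_*\}$, to obtain measures $\nu_0$ and $\nu_1$ of mass $\rho'$.

Define $\pi_i$ as follows. Start from $(k/p)u^{-2}\nu_i(du)$, transferred to the $\theta$ scale by (7). Add mass $w_s$ at each nonzero integer $\theta=s$ in $[-K,K]$. Put the remaining mass at $0$.

The first part has mass at most $(k/p)^{1/2}$ and the second has mass $o(1)$, so $\pi_i(\{0\})\ge1/2$ for large $p$. The integer atoms contribute at most $2/K$ to $(p/n)\int\theta^2d\pi_i$. Also, $|\nu|(|\theta|\ge1/M)\le1/M$. Thus $\pi_0,\pi_1\in\mathcal P$ with
$$\tau=2/M+2/K+u_*\sqrt{n/k}.$$

For any fixed bounded measurable $\phi$, the sum $\sum_j\beta_j^2\phi(\sqrt k\beta_j)$ has mean $\int\phi\,d\nu_i+O(1/K)$ and variance $O(K^2/n)$ under $\pi_i$. This proves (iii) and shows that $\mathbf b=\{1+o_P(1)\}\boldsymbol\beta$. Together with (4), (19) and (20), it proves (ii) with $\mu_i=\int f\,d\nu_i$.

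**Step 3: indistinguishability.** Let $|S|\le1$ and $\pi_t=(1-t)\pi_0+t\pi_1\in\mathcal P$. Let $\psi_t$ be the corresponding function in Proposition 2. Differentiating the product prior gives
$$\frac d{dt}E_{\pi_t}S=p\int\psi_t\,d(\pi_1-\pi_0)=2\rho_1\int\frac{k\{\psi_t(\theta)-\psi_t(0)\}}{u^2}\,d\nu=2\rho_1\int g_t\,d\nu,$$
where $g_t$ is the even part of $k\{\psi_t(\theta)-\psi_t(0)-c_0\theta^2\}/u^2$. The last equality uses the symmetry of $\nu$ and $\nu(I)=0$.

The singularity of $g_t$ at $0$ is removable. Apply Proposition 2 with $\delta/2$. For $1\le|\theta|\le K$ we have $|u|\ge1$, so
$$|g_t|\le Ce^{(1+\delta/2)LQ_\gamma(\zeta)}.$$
The maximum principle extends this bound to $|\theta|\le1$, where $L/2\le LQ_\gamma\le(L+1)/2$.

Hence $g_t\in Ce^{-\delta L/4}\mathcal H$. By (20) and integration in $t$,
$$|E_{\pi_1}S-E_{\pi_0}S|\le Ce^{-\delta L/4}\to0,$$
uniformly in $S$. This proves (i). ∎

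## D PROOFS OF THE THEOREMS

### D.1 Proof of Theorem 1

Suppose that $0<T<\infty$. Letting $\epsilon\downarrow0$ in Proposition 1 gives $\limsup r(F_f;\rho)\le\rho\mathcal A_T(f)$.

For the lower bound, apply Proposition 3 with $\rho_1=\rho'<\rho$ and $u_*=1$. Under both priors, $\|\mathbf b\|^2\le\rho$ with probability tending to $1$. We may restrict attention to estimators with $|\hat F|\le\|f\|_\infty$. The maximal risk of such an estimator is at least
$$\tfrac12\big(E_{\pi_0}|\hat F-\mu_0|+E_{\pi_1}|\hat F-\mu_1|\big)-o(1)\ \ge\ \tfrac12(\mu_1-\mu_0)-o(1).$$
Therefore $\liminf r(F_f;\rho)\ge\rho'\mathcal A_{(1+\delta)T}(f)$. Let $\delta\downarrow0$ and $\rho'\uparrow\rho$.

The case $T=\infty$, and the lower bound for $T=0$, follow from monotonicity in $n$ and continuity of $\mathcal A_T(f)$. If $f(\infty)=0$, then $F_f\in[\rho\inf f,\ \rho\sup f]$. The midpoint of this interval has risk at most $\rho\mathcal A_0(f)$. ∎

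### D.2 Proof of Theorem 2

By passing to subsequences, it is enough to treat two cases. In the first, $k^2/p\to\infty$ and $n^*\sim k/L$. In the second, $k^2/p$ is bounded and $n^*\asymp k\log(e+p/k^2)$.

**Sufficiency.** Since $D_\lambda$ is nonincreasing in $\lambda$, restricting the minimum in (3) to $\{1/m,2/m,\dots,1\}$ increases it by at most $1/m$. So it suffices to estimate $D_\lambda$ uniformly consistently for each fixed $\lambda>0$. In the first case, Theorem 1 with $T=\infty$ does this.

In the second case, put $a^2=\lambda n/k$, so that $a^2/\log(e+p/k^2)\to\infty$. Define
$$\hat D=\frac1n\sum_jH(z_j),\qquad H(x)=(x^2-a^2)_+-E(Z^2-a^2)_+.$$
Let $h(\theta,v)=EH(\theta+\sqrt vZ)$. This function is even in $\theta$, and $h(0,1)=0$.

For $|\theta|\le a/2$ and $0<v\le1$, we have $0\le\partial_\theta^2h=2\partial_vh\le Cae^{-a^2/8}$. For $|\theta|>a/2$, we have $|h-(\theta^2-a^2)_+|\le2|\theta|+2$. In the notation of (12), both ranges give
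$$|h(\theta_j,1-b_j^2)-(\theta_j^2-a^2)_+|\le C(\theta_j^2+b_j^2)/a.$$
Hence
$$|E(\hat D\mid\mathbf y)-D_\lambda|\le\frac{C(N+1)}{na}+|N/n-1|.$$
The Poincaré inequality, with the same split of the indices, gives
$$\mathrm{Var}(\hat D\mid\mathbf y)\le Cn^{-2}\big(pe^{-a^2/10}+N\big).$$
Both bounds tend to $0$ in expectation, since $p/n^2\le p/k^2$ for large $p$.

**Necessity.** Suppose that $n/n^*$ is bounded along a subsequence.

In the first case, monotonicity lets us increase $n$ so that the critical regime holds. Fix $0<\rho'<\rho$ and put $\lambda=\rho'/4$. Apply Proposition 3 with
$$\rho_1=\lambda/2,\qquad u_*=\sqrt\lambda,\qquad \delta=1,\qquad f(u)=(1-\lambda/u^2)_+.$$
By (iii), with probability tending to $1$, at least $k$ coefficients have $\beta_j^2=\lambda/k$ and fewer than $k$ have $\beta_j^2>\lambda/k$. The $k$th largest $\beta_j^2$ is then $\lambda/k$. Since $\mathbf b=\{1+o_P(1)\}\boldsymbol\beta$, identity (3) gives $R_k^2(\mathbf b)=\lambda+\mu_i+o_P(1)$ under $\pi_i$. The argument of Section D.1 yields
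$$\liminf r(R_k^2;\rho)\ge\rho_1\mathcal A_{2T}(f),$$
which is positive because $f$ is not differentiable.

In the second case, fix $0<\rho'<\min(\rho,1/2)$. Compare the parameter $(\boldsymbol\beta,\sigma)=(0,1)$ with the prior that has $\sigma^2=1-\rho'$, $\beta_j=\sqrt{\rho'/k}$ on a uniformly random $k$-subset $A$, and $\beta_j=0$ elsewhere. The corresponding values of $R_k^2$ are $0$ and $\rho'$.

Let $A'$ be an independent copy of $A$. By (14) and the comparison of hypergeometric and binomial moment generating functions (Hoeffding, 1963), the chi-squared divergence between the two laws of the data satisfies
$$1+\chi^2=E\Big(1-\frac{\rho'|A\cap A'|}k\Big)^{-n}\le\exp\Big\{\frac{k^2}p\big(e^{2\rho'n/k}-1\big)\Big\}.$$
With $x=k^2/p$, the exponent is at most $x\{(e+1/x)^{C\rho'}-1\}$. This tends to $0$ as $\rho'\downarrow0$, uniformly over bounded $x>0$. So for some fixed $\rho'>0$, the total variation distance is at most $1/2$, and $r(R_k^2;\rho)\ge\rho'/4$ along the subsequence. ∎
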